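\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\bt}{{\boldsymbol\theta}}
\newcommand{\be}{{\boldsymbol\eta}}
\newcommand{\bp}{{\boldsymbol p}}
\newcommand{\bw}{{\boldsymbol w}}
\newcommand{\bv}{{\boldsymbol v}}
\newcommand{\bj}{{\boldsymbol j}}
\newcommand{\bn}{{\boldsymbol n}}
\newcommand{\bmm}{{\boldsymbol m}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}

\title{On the number of subjects needed in sequential designs of arbitrary length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a sequential design of tree structure, earlier outcomes decide how often each treatment is applied. At any given number $N$ of subjects, variance formulas based on either the observed or the expected number of applications can be wrong by an arbitrary factor. This paper gives guarantees that hold for all such designs at once. For every staged tree with $d$ free parameters, the maximum likelihood estimate of the distribution of paths has squared Hellinger error at most $48(2d+t)/N$ with probability at least $1-e^{-t}$. There is no condition on the depth of the tree, the stopping rules or the true parameter, and the order of the bound is optimal. A confidence region of the same order is obtained by using the harmonic mean of the exposure sizes in the two halves of the sample. Finally, a departure of Hellinger size $\varepsilon$ from specified success probabilities can be detected with $d^{3/4}/\varepsilon^2$ subjects, up to a power of $\log d$, without knowledge of the design. The exponent $3/4$ is optimal for such tests.
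\end{abstract}

\section{Introduction}\label{sectionIntro}

Many experiments treat a subject repeatedly and let the responses decide what happens next. A vaccine is boosted until antibodies appear, or a patient moves from one therapy to another until one of them works. The investigator fixes the number $N$ of subjects, but the number of applications of a treatment, its \textit{exposure size}, is random. \citet{KR} describe such designs by staged trees \citep{SA}, a class that also contains discrete Bayesian networks and finite Markov chains observed up to a bounded stopping time. The maximum likelihood estimate (MLE) of a success probability is the number of successes divided by the exposure size. They show that its asymptotic variance is the binomial one with the expected exposure size in the denominator. They point to three uses of this formula: choosing $N$ for a given accuracy, making confidence statements, and choosing $N$ for a given power.

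The limit theorem keeps the design fixed and does not say when $N$ is large enough. In fact, no $N$ is large enough for all designs, and using the observed exposure size does not help (Example \ref{ExLong}). One might conclude that the number of subjects has to grow with the length of the protocol. The main result of this paper, Theorem \ref{thmMLE}, shows that it does not. In Hellinger distance, the MLE in any staged tree with $d$ free parameters is as accurate, up to a numerical constant, as the vector of relative frequencies is in the least favourable multinomial experiment with $d+1$ cells. The other two questions also have answers that are free of the design. Theorem \ref{thmRegion} identifies an observable exposure size that gives valid confidence regions of optimal order. Theorem \ref{thmTest} shows that testing specified success probabilities without knowing the protocol takes $d^{3/4}/\varepsilon^2$ subjects, up to a logarithmic factor.

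Entropy bounds for likelihood ratios \citep{WS}, applied to samples of trajectories by \citet{FBM} and \citet{Shekhtman}, among others, lead here to a squared Hellinger error of order $d\log(ND)/N$, where $D$ is the depth of the tree. Estimators built from pairwise comparisons avoid the depth, either in the weaker total variation distance \citep{DL} or with a logarithmic factor \citep{BBS}, but they require the tree and have no closed form. The closest result for the MLE appears to be that of \citet{LC}, who obtain the order $(d+t)/N$ for probabilistic circuits. Their argument bounds the sum of the node-wise divergences weighted by the observed visit counts. When a treatment may be repeated along a path, this sum has no bound that is free of the design. In testing, $\sqrt d/\varepsilon^2$ observations suffice for a single multinomial experiment \citep{DKW} and, in total variation, for a known Bayesian network of bounded in-degree without rare parent configurations or extreme probabilities \citep{CDKS}. The bound of \citet{DP} needs no such condition but is linear in the number of variables.

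Section \ref{sectionMLE} sets up the models and proves the bound for the MLE. Confidence regions are treated in Section \ref{sectionRegion} and tests in Section \ref{sectionTest}. Section \ref{sectionDiscussion} comments on the use and the limits of the results. The two longer proofs are deferred to the Appendix.

\section{Maximum likelihood estimation in multi-floret designs}\label{sectionMLE}

\begin{definition}
A \textit{design} is a finite rooted tree in which every non-terminal node is either an experiment or an allocation node. The experiments are partitioned into \textit{florets}, also called treatments. The experiments in one floret share their set of outcomes and their unknown edge probabilities. An allocation node has fixed edge probabilities, which are part of the design. Each of $N$ subjects travels independently from the root to a leaf. The \textit{record} of a subject is the list of the treatments received and their outcomes.
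\end{definition}

Designs without allocation nodes give the multi-floret models of \citet{KR}, except that zero edge probabilities are allowed here. A floret may appear on a path any number of times, and in any order relative to the other florets.

An experiment with $J$ outcomes can be replaced by a chain of $J-1$ binary experiments, the $j$th of which decides between outcome $j$ and the later outcomes. This changes neither the model nor its maximum likelihood estimates. It is therefore assumed throughout that there are $d$ binary florets, where $d$ is the number of free parameters. Their success probabilities form a vector $\bt\in[0,1]^d$, and $\bp(\bt)$ is the vector of leaf probabilities.

Let $m_f$ be the number of times one subject receives treatment $f$, and $\bmm=(m_f)$. The exposure size $n_f$ is the sum of $m_f$ over the subjects. If $k_f$ of these applications are successful, the likelihood is
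\begin{equation}\label{lik}
L(\be)\propto\prod_{f=1}^d\eta_f^{k_f}(1-\eta_f)^{n_f-k_f}.
\end{equation}
The MLE is $\hat\theta_f=k_f/n_f$, with an arbitrary value if $n_f=0$. For a fixed design and an interior parameter, its asymptotic variance is $\theta_f(1-\theta_f)/(N\,\E m_f)$. The next example shows how far this can be from the truth.

\begin{example}\label{ExLong}
Let $d=1$, $\theta=1/2$ and $N\ge2$. Every subject is treated once and is then sent, with probability $q$, to a long course of the same treatment.

(a) Let $q=N^{-2}$ and let the course consist of $D$ applications. The expected exposure size is $N+D/N$, which can be arbitrarily large. Yet with probability at least $1-1/N$ nobody enters the course, and $\hat\theta$ is based on $N$ observations.

(b) Let $q=1/N$ and fix any $x>0$. The course ends at the first $k\ge D_0$ at which the success rate in its $k$ applications exceeds $1/2+x/\sqrt k$, and after $D$ applications at the latest. Take first $D_0$ and then $D$ large. By the law of the iterated logarithm, with probability above $1/3$ exactly one subject enters the course and leaves it by the first rule. On that event the observed exposure size $n$ satisfies $\sqrt n(\hat\theta-\theta)\ge x/2$.

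Thus the error of the MLE cannot be standardized, uniformly over designs, by either the expected or the observed exposure size. By (b), the likelihood ratio statistic has no uniform bound either. \qed
\end{example}

Accuracy will be measured by the Hellinger distance,
$$H^2(\bt,\be)=1-\sum_i\sqrt{p_i(\bt)p_i(\be)}=\frac12\sum_i\Big(\sqrt{p_i(\bt)}-\sqrt{p_i(\be)}\Big)^2,$$
where $i$ runs over the leaves. It controls all events at once: the square roots of the two probabilities of any set of paths differ by at most $\sqrt2H$. For a single binary experiment the squared distance is
$$h(a,b)=1-\sqrt{ab}-\sqrt{(1-a)(1-b)}.$$
As a function of $b$, it is continuous, convex, and strictly monotone on each side of $a$. For $\bw\in[0,1]^d$ define, with $0^0=1$,
\begin{equation}\label{Psi}
\Psi_\bt(\bw)=1-\E_\bt\prod_{f=1}^d(1-w_f)^{m_f}.
\end{equation}
If every application of treatment $f$ is marked independently with probability $w_f$, then $\Psi_\bt(\bw)$ is the probability that a subject receives a mark. In particular,
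\begin{equation}\label{PsiUpper}
\Psi_\bt(\bw)\le\E_\bt\big[1\wedge\langle\bw,\bmm\rangle\big].
\end{equation}
As $\bw\to\boldsymbol 0$, its linear term is $\sum_fw_f\,\E_\bt m_f$. Unlike that term, $\Psi_\bt$ limits the contribution of any one subject to $1$.

\begin{theorem}\label{thmMLE}
For every design, every $\bt\in[0,1]^d$, every $N\ge1$ and every $t\ge0$, the following statements hold together with probability at least $1-e^{-t}$:
\begin{enumerate}[(i)]
\item The errors $\hat w_f=h(\theta_f,\hat\theta_f)$ satisfy $\Psi_\bt(\hat\bw)\le 4(2d+t)/N$.
\item The MLE of the leaf probabilities satisfies
\begin{equation}\label{main}
H^2(\bt,\hat\bt)\le\frac{48(2d+t)}{N}.
\end{equation}
\end{enumerate}
\end{theorem}

The proof needs two lemmas. The first relates $\Psi_\bt$ to the Hellinger distance and to the likelihood. Its part (i) is a version of the known comparison between the distance of two laws and their Hellinger process \citep[cf.][Chapters IV and V]{JS}. A proof is included to obtain the constant.

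\begin{lemma}\label{lemPsi}
Let $\bt,\be\in[0,1]^d$ and $w_f=h(\theta_f,\eta_f)$. Then:
\begin{enumerate}[(i)]
\item $H^2(\bt,\be)\le12\,\Psi_\bt(\bw)$.
\item $\Prob_\bt\{L(\be)\ge L(\bt)\}\le\exp\{-N\Psi_\bt(\bw)/2\}$.
\item $\E_\bt\big[e^{\langle\bw,\bn\rangle}\,1\{L(\be)\ge L(\bt)\}\big]\le1$, where $\bn=(n_f)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $p_v$ and $q_v$ be the probabilities of reaching the node $v$ under $\bt$ and $\be$, and let $a_v=\sqrt{p_vq_v}$. Put $w_v=w_f$ if $v$ belongs to the floret $f$, and $w_v=0$ at allocation nodes. Let $\pi_v$ be the product of $1-w_u$ over the nodes $u$ strictly preceding $v$. For the children $c$ of $v$,
\begin{equation}\label{children}
\sum_cp_c=p_v,\qquad\sum_cq_c=q_v,\qquad\sum_ca_c=(1-w_v)a_v,\qquad\pi_c=(1-w_v)\pi_v.
\end{equation}

(i) Below, $i$ runs over the leaves and $v$ over the non-terminal nodes. Telescoping with (\ref{children}) gives
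$$\Psi_\bt(\bw)=1-\sum_ip_i\pi_i=\sum_vp_v\pi_vw_v,$$
the same identity for $\Psi_\be(\bw)$ with $q$ in place of $p$, and
$$H^2\le1-\sum_ia_i\pi_i=\sum_va_v\pi_v\{1-(1-w_v)^2\}\le2\sum_va_v\pi_vw_v\le2\sqrt{\Psi_\bt(\bw)\Psi_\be(\bw)}.$$
The last step is the Cauchy--Schwarz inequality. The Euclidean norm of the vector with entries $\sqrt{q_i(1-\pi_i)}$ is $\sqrt{\Psi_\be(\bw)}$, so the triangle inequality yields $\sqrt{\Psi_\be(\bw)}\le\sqrt{\Psi_\bt(\bw)}+\sqrt2H$. Hence $H^2\le2\Psi_\bt+2H\sqrt{2\Psi_\bt}$, and $H^2\le(2+\sqrt2)^2\Psi_\bt\le12\Psi_\bt$.

(ii) By (\ref{children}), $a_v>0$ implies $\pi_v>0$. At such a node either $w_v=1$ and all children have $a_c=0$, or $\sum_ca_c/\pi_c=a_v/\pi_v$. Therefore
\begin{equation}\label{mart}
\sum_{i:\,a_i>0}a_i/\pi_i\le1.
\end{equation}
By the Cauchy--Schwarz inequality and (\ref{mart}),
$$\sum_ip_i^{3/4}q_i^{1/4}=\sum_{i:\,a_i>0}\sqrt{p_i\pi_i}\sqrt{a_i/\pi_i}\le\sqrt{1-\Psi_\bt(\bw)}.$$
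Now apply Markov's inequality to $\{L(\be)/L(\bt)\}^{1/4}$.

(iii) On the event in question every observed leaf has $a_i>0$, and the integrand is at most the product of $\sqrt{q_i/p_i}\,/\pi_i$ over the $N$ observed leaves. The claim follows from (\ref{mart}) and independence.
\end{proof}

The second lemma replaces the usual grid on the parameter space, whose size depends on the depth of the tree. The coordinates are rounded one after another, and the grid used for each coordinate depends on the values already chosen. For a vector $\bj$ of non-negative integers, write $|\bj|=\sum_fj_f$.

\begin{lemma}\label{lemRound}
Fix a design, $\bt$ and $\Delta>0$. There are a set $\mathcal J\subseteq\{0,1,2,\dots\}^d$ and vectors $\bw^{(\bj)}\in[0,1]^d$, $\bj\in\mathcal J$, such that:
\begin{enumerate}[(i)]
\item $\Psi_\bt(\bw^{(\bj)})=\Delta|\bj|$, and $w_f^{(\bj)}=0$ whenever $j_f=0$.
\item For every $\bw\in[0,1]^d$ there is a $\bj\in\mathcal J$ with $\bw^{(\bj)}\le\bw$ component-wise and $\Psi_\bt(\bw)\le\Delta(|\bj|+d)$.
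\end{enumerate}
\end{lemma}

\begin{proof}
Write $\Psi=\Psi_\bt$. This function is continuous. Raising its $f$th argument from $a$ to $b$ increases it by
\begin{equation}\label{increment}
\E_\bt\Big[\{(1-a)^{m_f}-(1-b)^{m_f}\}\prod_{g\ne f}(1-w_g)^{m_g}\Big],
\end{equation}
which is non-negative and is a non-increasing function of the other arguments.

Given $\bj$, define $w_1^{(\bj)},\dots,w_d^{(\bj)}$ in turn: $w_f^{(\bj)}$ is the smallest $a\in[0,1]$ with
$$\Psi(w_1^{(\bj)},\dots,w_{f-1}^{(\bj)},a,0,\dots,0)=\Delta(j_1+\dots+j_f).$$
It depends on $j_1,\dots,j_f$ only. Let $\mathcal J$ consist of those $\bj$ for which all $d$ equations have a solution. Then (i) holds.

Given $\bw$, choose $j_1,\dots,j_d$ in turn, and write $\bar w_f=w_f^{(\bj)}$. Let $j_f$ be the largest integer with
$$\Delta(j_1+\dots+j_f)\le\Psi(\bar w_1,\dots,\bar w_{f-1},w_f,0,\dots,0).$$
By monotonicity $j_f\ge0$. By continuity $\bar w_f$ exists and $\bar w_f\le w_f$. By the choice of $j_f$,
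$$\Psi(\bar w_1,\dots,\bar w_{f-1},w_f,0,\dots,0)-\Psi(\bar w_1,\dots,\bar w_{f-1},\bar w_f,0,\dots,0)<\Delta.$$
By (\ref{increment}), this inequality remains true when the trailing zeros in both terms are replaced by $w_{f+1},\dots,w_d$. The resulting $d$ differences add up to $\Psi(\bw)-\Psi(\bar\bw)$, which proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmMLE}]
Apply Lemma \ref{lemRound} with $\Delta=4/N$. Let $\Theta_\bj$ be the set of all $\be$ with $h(\theta_f,\eta_f)=w_f^{(\bj)}$ for every $f$. There is one possible value of $\eta_f$ if $j_f=0$, and there are at most two otherwise. By Lemma \ref{lemPsi}(ii), each $\be\in\Theta_\bj$ satisfies $L(\be)\ge L(\bt)$ with probability at most $e^{-2|\bj|}$. The probability that this happens for some $\be\in\Theta_\bj$ with $|\bj|\ge d+t$ is thus at most
$$e^{-d-t}\sum_{\bj\in\mathcal J}|\Theta_\bj|\,e^{-|\bj|}\le e^{-d-t}\Big(1+\frac2{e-1}\Big)^d\le e^{-t}.$$

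Suppose that it does not happen, and let $\bj$ be the index that Lemma \ref{lemRound}(ii) assigns to $\hat\bw$. Because $\bw^{(\bj)}\le\hat\bw$, there is an $\be\in\Theta_\bj$ with every $\eta_f$ between $\theta_f$ and $\hat\theta_f$. Each factor of (\ref{lik}) is constant or unimodal with mode $\hat\theta_f$, so $L(\be)\ge L(\bt)$. Hence $|\bj|<d+t$ and $\Psi_\bt(\hat\bw)\le4(2d+t)/N$. This is (i), and (ii) follows from Lemma \ref{lemPsi}(i).
\end{proof}

The order of (\ref{main}) is optimal for each design separately. Suppose that every floret can be reached and that $\bt$ is interior. Then the Fisher information is non-singular, and $8NH^2(\bt,\hat\bt)$ converges in distribution to $\chi^2_d$. By the local asymptotic minimax theorem \citep[Theorem 8.11]{vdV}, no estimator has smaller limiting quantiles uniformly near $\bt$. For $t\ge1$, the $1-e^{-t}$ quantile of $\chi^2_d$ is of order $d+t$.

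The theorem also applies to any subset $F$ of the florets, with $|F|$ in place of $d$. To see this, regard the other experiments as allocation nodes with their true probabilities. The estimates in $F$ are not affected.

\section{Confidence regions and the paired exposure size}\label{sectionRegion}

Inequality (\ref{main}) defines a confidence region, but computing it requires the whole tree, including the branches that no subject took. A region can also be obtained from the records alone. From now on $N$ is even, and the subjects are divided in advance into two halves. One or two primes mark a quantity computed from the first or the second half.

\begin{definition}
The \textit{paired exposure size} of the floret $f$ is $\tilde n_f=4n_f'n_f''/(n_f'+n_f'')$, with $\tilde n_f=0$ if $n_f'n_f''=0$.
\end{definition}

It equals $n_f$ when the two halves have the same exposure, and in general
\begin{equation}\label{paired}
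2(n_f'\wedge n_f'')\le\tilde n_f\le4(n_f'\wedge n_f'').
\end{equation}
For a fixed design and $N\to\infty$, the paired, observed and expected exposure sizes are asymptotically equivalent.

\begin{theorem}\label{thmRegion}
For $t\ge0$, let
$$\mathcal C_t=\Big\{\be\in[0,1]^d:\ \sum_{f=1}^d\tilde n_f\,h(\eta_f,\hat\theta_f)\le104d+16t\Big\}.$$
For every design, every $\bt$ and every even $N\ge2$, the following holds:
\begin{enumerate}[(i)]
\item $\Prob_\bt(\bt\in\mathcal C_t)\ge1-e^{-t}$.
\item With probability at least $1-3e^{-t}$, every $\be\in\mathcal C_t$ satisfies $H^2(\bt,\be)\le C(d+t)/N$, where $C$ is an absolute constant.
\end{enumerate}
\end{theorem}

The proof is in the Appendix. Part (i) uses the method of mixtures \citep{Robbins}, with the mixing distribution for each half scaled by the exposure in the other half. For one sequence of trials, bounds valid under all stopping rules must contain an iterated logarithm. Here a second, independent half removes it.

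\medskip
\noindent\textbf{Example \ref{ExLong} (revisited).} In (a), $\tilde n=N$ whenever nobody enters the course. In (b), $\tilde n\le2N$ whenever exactly one subject enters it, however long the course lasts. A large exposure counts only if it occurs in both halves. \qed

\section{Tests for designs with an unspecified protocol}\label{sectionTest}

When the design is known, Theorem \ref{thmMLE} gives a test of any hypothesis about $\bt$, including the homogeneity hypotheses of \citet{KR}. One rejects if the squared Hellinger distance from $\hat\bt$ to the hypothesis exceeds the bound (\ref{main}). By the triangle inequality, both error probabilities are at most $e^{-t}$ against alternatives at distance at least $\varepsilon$, provided that $N>192(2d+t)/\varepsilon^2$.

For the hypothesis $\bt=\bt^0$ that the treatments have specified success probabilities, far fewer than $d/\varepsilon^2$ subjects suffice when $d$ is large, and the design need not be known.

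\begin{definition}
A test of $\bt=\bt^0$ is \textit{protocol-free} if it depends on the data only through the $N$ records and does not depend on the design. It \textit{detects departures of size} $\varepsilon$ if, for every design with $d$ florets, it rejects with probability at most $0.05$ under $\bt^0$, and with probability at least $0.95$ under every $\bt$ with $H(\bt,\bt^0)\ge\varepsilon$. The distance is that of the design in use.
\end{definition}

The test is constructed as follows. In each half, list the outcomes $\xi_{f1},\xi_{f2},\ldots\in\{0,1\}$ of treatment $f$ subject by subject, in the order of application. For $r\ge0$, the \textit{block} $(f,r)$ consists of the positions $l$ with $2^r\le l<2^{r+1}$. Put $\sigma_f^2=\theta_f^0(1-\theta_f^0)$ and
$$b_{fr}=\sqrt{1+2^r\sigma_f^2},\qquad Y_{fr}=\frac1{b_{fr}}\sum_l(\xi_{fl}-\theta_f^0),$$
where the sum runs over the observed positions of the block. By Wald's identity, the product $Y'_{fr}Y''_{fr}$ has a non-negative mean for every design, and mean zero under the hypothesis. Such products of independent sums are a familiar device in high-dimensional testing \citep{CQ}.

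The number of blocks has no bound that is free of the design, so the first half is also used to select a few of them. Let $\ell=\lceil20+2\log_2d\rceil$. If $n_f'\ge1$, let $\rho_f$ be the largest $r$ with
\begin{equation}\label{anchor}
2^r\le n_f'\qquad\text{and}\qquad2^r|\hat\theta_f'-\theta_f^0|\le b_{fr}.
\end{equation}
The value $r=0$ always qualifies. The selected blocks are
$$\mathcal W=\{(f,r):\ n_f'\ge1,\ r\ge0,\ |r-\rho_f|\le3\ell\}.$$
Let $[y]$ denote the point of the interval $[-32\ell,32\ell]$ nearest to $y$, and put $\tau=10^4\sqrt{d\ell^3}$. The test rejects if
\begin{equation}\label{test}
|Y_{fr}''|>4\ell\ \text{ for some }(f,r)\in\mathcal W,\qquad\text{or}\qquad T=\sum_{(f,r)\in\mathcal W}[Y_{fr}']\,Y_{fr}''>\tau.
\end{equation}

\begin{theorem}\label{thmTest}
There are absolute constants $C,c>0$ for which the following holds:
\begin{enumerate}[(i)]
\item For every $d\ge1$, $\bt^0\in[0,1]^d$ and $\varepsilon>0$, the protocol-free test (\ref{test}) detects departures of size $\varepsilon$ whenever
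$$N\ge C\,\frac{d^{3/4}\log^{5/4}(2d)}{\varepsilon^2}.$$
\item If $d\ge24$, $\bt^0=(1/2,\dots,1/2)$, $0<\varepsilon\le1/2$ and $N\le c\,d^{3/4}/\varepsilon^2$, then no protocol-free test detects departures of size $\varepsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) is proved in the Appendix. Part (ii) adapts the two-sample lower bounds of \citet{DK} and \citet{CDKS}, in which frequent categories hide rare ones.

Consider the designs in which each treatment $f$ is given once with probability $\nu_f$, and otherwise not at all, independently of everything else. Declare each treatment \textit{frequent} or \textit{rare} by an independent fair coin. A frequent treatment has $\nu_f=1/(2N)$ and $\theta_f=1/2$. A rare treatment has $\nu_f=\nu=30\varepsilon^2/d$. Its success probability is $1/2$ under the null prior. Under the alternative prior it is $0$ or $1$, by another independent fair coin.

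With probability at least $1-e^{-d/8}\ge0.95$, at least $d/4$ treatments are rare. In that case, under the alternative prior,
$$H^2(\bt,\bt^0)\ge1-\{1-(1-2^{-1/2})\nu\}^{d/4}\ge1-e^{-2\varepsilon^2}\ge\varepsilon^2.$$

Under either prior, the data on different treatments are independent. The data on one treatment consist of the set of subjects who received it and their outcomes. There are at most $(2N)^k/k!$ such configurations with $k$ subjects. Each has probability at least $\frac14(4N)^{-k}$ under the null prior, from the frequent case alone. Its probabilities under the two priors agree if $k\le1$, and differ by at most $\nu^k/2$ otherwise. Put $\lambda=N\nu\le30c\,d^{-1/4}$. For small $c$, the chi-squared divergence for one treatment is at most
$$\sum_{k\ge2}\frac{(8\lambda^2)^k}{k!}\le64\lambda^4.$$
For all the data it is at most $\exp(64d\lambda^4)-1\le\exp\{64(30c)^4\}-1$. For small $c$, the total variation distance of the two mixtures is therefore below $1/2$. A test that detects departures of size $\varepsilon$ would make it at least $0.95^2-0.05$.
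\end{proof}

\section{Discussion and practical implications}\label{sectionDiscussion}

The number of subjects in a sequential experiment can be fixed in advance even though the number of observations cannot. Hellinger accuracy $\varepsilon$ with confidence $1-\alpha$ is guaranteed by $N\ge48\{2d+\log(1/\alpha)\}/\varepsilon^2$. This calculation needs no guess of the success probabilities and stays valid if the protocol is lengthened or its stopping rules are changed before the trial.

The results also bear on the choice between the observed and the expected exposure size. Both are correct in the limit, and neither is safe over all designs. What remains of the asymptotic variance formula in finite samples is Theorem \ref{thmMLE}(i), in which the contribution of each subject to the expected exposure is capped. For confidence statements, the paired exposure size is an observable substitute.

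The constants are conservative, and those of the test are far too large for direct use. For short trees with well-populated branches, the asymptotic formulas will give smaller sample sizes. All the results assume that the floret structure is correctly specified. A factor $\log^{5/4}(2d)$ separates the two parts of Theorem \ref{thmTest}, and its lower bound does not cover tests that know the allocation probabilities.

\section*{Appendix}

\subsection*{Proof of Theorem \ref{thmRegion}}

\begin{proof}
Part (i). Put $x_f'=(n_f'/n_f)^2\,n_f''\,h(\theta_f,\hat\theta_f')$ and define $x_f''$ symmetrically. Both are $0$ if $n_f'n_f''=0$. As $\hat\theta_f$ is the weighted average of $\hat\theta_f'$ and $\hat\theta_f''$, convexity gives
\begin{equation}\label{convex}
\tilde n_f\,h(\theta_f,\hat\theta_f)\le4(x_f'+x_f'').
\end{equation}

Condition on the second half. Consider the vectors $\be$ such that, for each $f$, either $\eta_f=\theta_f$ or $j_f=n_f''h(\theta_f,\eta_f)$ is a positive integer. Give $\be$ the weight $\omega(\be)=\prod j_f^{-2}$, where the product runs over the coordinates of the second kind. The weights add up to at most $(1+\pi^2/3)^d$. By Lemma \ref{lemPsi}(iii) for the first half, the variable
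$$V=\sum_\be\omega(\be)\exp\Big\{\sum_fn_f'h(\theta_f,\eta_f)\Big\}1\{L'(\be)\ge L'(\bt)\}$$
has expectation at most $(1+\pi^2/3)^d$.

One term of $V$ is now bounded from below. If $x_f'<2$, take $\eta_f=\theta_f$. Otherwise take $\eta_f$ between $\theta_f$ and $\hat\theta_f'$ with $j_f=\lfloor n_f''h(\theta_f,\hat\theta_f')\rfloor\ge2$. By unimodality, $L'(\be)\ge L'(\bt)$. In the second case put $y=n_f'h(\theta_f,\eta_f)=j_fn_f'/n_f''$. Because $(n_f'/n_f)^2j_f\ge x_f'-1\ge1$, one has $y\ge x_f'-1$ and $y^2\ge j_f$. Since $y^4e^{-y/2}\le76$, the coordinate $f$ contributes the factor
$$e^yj_f^{-2}\ge e^yy^{-4}\ge e^{y/2}/76\ge e^{x_f'/2}/126.$$
In the first case it contributes $1$, which satisfies the same bound. Hence
$$\E\exp\Big(\frac12\sum_fx_f'\Big)\le\{126(1+\pi^2/3)\}^d\le e^{6.5d},$$
and the same is true for the $x_f''$. By (\ref{convex}) and the Cauchy--Schwarz inequality,
$$\E\exp\Big\{\frac1{16}\sum_f\tilde n_fh(\theta_f,\hat\theta_f)\Big\}\le e^{6.5d}.$$
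Markov's inequality gives (i).

Part (ii). By (\ref{PsiUpper}) and $1-e^{-x}\ge(1\wedge x)/2$, every fixed $\bw$ satisfies
$$\E e^{-\langle\bw,\bn'\rangle}\le e^{-N\Psi_\bt(\bw)/4}.$$
Apply Lemma \ref{lemRound} with $\Delta=8/N$. Then
$$\Prob\{\langle\bw^{(\bj)},\bn'\rangle\le|\bj|-d-t\}\le e^{-|\bj|-d-t},$$
and these bounds add up to at most $e^{-t}$. By Lemma \ref{lemRound}(ii), with probability at least $1-e^{-t}$,
\begin{equation}\label{domination}
\Psi_\bt(\bw)\le\frac8N\big(\langle\bw,\bn'\rangle+2d+t\big)\quad\text{for all }\bw\in[0,1]^d.
\end{equation}

Assume that (\ref{domination}) holds for both halves and that $\bt\in\mathcal C_t$. This has probability at least $1-3e^{-t}$. Split any $\bw$ into its part on the florets with $n_f'\le n_f''$ and the rest. By (\ref{Psi}), $\Psi_\bt(\bw)$ is at most the sum of its values at the two parts, so
$$\Psi_\bt(\bw)\le\frac8N\Big(\sum_f(n_f'\wedge n_f'')w_f+4d+2t\Big).$$
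For $\be\in\mathcal C_t$, take $w_f=h(\theta_f,\eta_f)$. As $\sqrt h$ is a metric, $w_f\le2h(\theta_f,\hat\theta_f)+2h(\eta_f,\hat\theta_f)$. By (\ref{paired}), the last sum is then at most $2(104d+16t)$. Lemma \ref{lemPsi}(i) completes the proof.
\end{proof}

\subsection*{Proof of Theorem \ref{thmTest}(i)}

\begin{proof}
Fix the design and the true parameter $\bt$, and put $\delta_f=\theta_f-\theta_f^0$. The experiment can be realized by drawing in advance, for each floret and each half, an infinite sequence of independent Bernoulli$(\theta_f)$ variables, which are read as they are needed. The index $f$ is omitted where one floret is considered.

\medskip
\noindent\textit{Step 1: classification of the blocks.}
Put $u_r=2^r|\delta|/b_r$ and $v=\delta^2/(\sigma^2+|\delta|)$, with $v=0$ if $\delta=0$. Suppose that $\delta\ne0$. Then $u_0\le1$ and $\sqrt2\le u_{r+1}/u_r\le2$. With $z_r=2^rv$,
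$$\frac1{z_r}=\frac{\sigma^2}{2^r\delta^2}+\frac1{2^r|\delta|},\qquad\frac1{u_r^2}=\frac{\sigma^2}{2^r\delta^2}+\frac1{(2^r\delta)^2},$$
and consequently
\begin{equation}\label{uz}
z_r^{-1}\le u_r^{-2}+u_r^{-1},\qquad u_r^2\ge\tfrac12\min(z_r,z_r^2).
\end{equation}
Let $r^*$ be the last index with $u_r\le1$, and let $r^\dagger$ be the first index with $u_r\ge11\ell$. Then $u_{r^*}>1/2$ and $u_{r^\dagger}\le22\ell$. Also $r^\dagger\le r^*+\ell$, because $2^{(\ell-1)/2}\ge11\ell$. By (\ref{uz}),
\begin{equation}\label{zbounds}
z_{r^*}\ge1/6,\qquad z_{r^\dagger}\le1000\ell^2.
\end{equation}

Call a block \textit{low} if $r<r^*-\ell$ and \textit{central} if $r^*-\ell\le r\le r^\dagger$. If $\delta=0$, all blocks are called low. This classification is not random. Low blocks have $u_r\le2^{-\ell/2}$. There are at most $3d\ell$ central blocks, and $|\mathcal W|\le7d\ell$.

In each half write $Y_r=D_r+M_r$, where $D_r$ is $\delta/b_r$ times the number of observed positions in the block. Thus $|D_r|\le u_r$, with equality if the block is completely observed, and $D_r'D_r''\ge0$. The term $M_r$ is a stopped sum of independent centred variables bounded by $1$. As $\theta(1-\theta)\le\sigma^2+|\delta|$, the variances over the whole block add up to at most $1+u_r$. The centred outcomes of one half, in the order in which they are read, are martingale differences. Hence, for coefficients $c_{fr}$ determined by the other half,
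\begin{equation}\label{orth}
\E\Big(\sum c_{fr}M_{fr}\Big)^2\le\E\sum c_{fr}^2(1+u_{fr}).
\end{equation}
By the maximal form of Bernstein's inequality, each fixed block satisfies
\begin{equation}\label{bern}
|M_r|\le\sqrt{2\ell(1+u_r)}+\ell\le4\ell+u_r/4
\end{equation}
with probability at least $1-2e^{-\ell}$.

\medskip
\noindent\textit{Step 2: the central blocks are selected.}
Let $\delta\ne0$, and let $\bar\xi_n$ be the mean of the first $n$ terms of the sequence for the first half. These means form a reversed martingale, so Doob's inequality gives
$$\Prob\Big\{\sup_{n\ge n_0}|\bar\xi_n-\theta|>x|\delta|\Big\}\le\frac1{x^2n_0v}.$$
Use this with $(n_0,x)=(\lceil2^{r^*-\ell}\rceil,2^{\ell-1})$ and with $(n_0,x)=(2^{r^*+\ell},1/2)$. By (\ref{zbounds}), outside an event of probability at most $48\cdot2^{-\ell}$,
\begin{equation}\label{means}
|\hat\theta'-\theta^0|\le2^\ell|\delta|\ \text{ if }n'\ge2^{r^*-\ell},\qquad|\hat\theta'-\theta^0|\ge|\delta|/2\ \text{ if }n'\ge2^{r^*+\ell}.
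\end{equation}

Suppose that (\ref{means}) holds and $n'\ge2^{r^*-\ell}$. If $r=r^*-2\ell$ is non-negative, it satisfies (\ref{anchor}), because $u_r\le2^{-\ell}$. No $r>r^*+\ell$ satisfies (\ref{anchor}), because then $u_r/2>1$. Hence $r^*-2\ell\le\rho\le r^*+\ell$. It follows that every central block with an observed position in the first half belongs to $\mathcal W$.

Let $\mathcal G$ be the event that (\ref{means}) holds for all florets with $\delta_f\neq0$, that (\ref{bern}) holds in the first half for all central blocks, and that (\ref{bern}) holds in the second half for all blocks in $\mathcal W$. As $\mathcal W$ is determined by the first half,
$$\Prob(\mathcal G)\ge1-48d\,2^{-\ell}-20d\ell e^{-\ell}\ge0.999.$$

\medskip
\noindent\textit{Step 3: the noise and the level.}
Write $\sum_{\rm cen}$ for a sum over all central blocks, and $\sum_{\rm low}$ for a sum over the low blocks in $\mathcal W$. Define
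$$Z=\sum\nolimits_{\rm cen}Y'M''+\sum\nolimits_{\rm cen}M'D''+\sum\nolimits_{\rm low}[Y']M''+\sum\nolimits_{\rm low}[Y']D''.$$
One has $\E (Y_r')^2\le2(1+u_r)^2$. On the central blocks of a floret, $u_r$ grows geometrically to at most $22\ell$, so
$$\sum\nolimits_{\rm cen}(1+u)^3\le4d\Big\{3\ell+\frac{(22\ell)^3}{1-2^{-3/2}}\Big\}\le66000\,d\ell^3.$$
By (\ref{orth}), the first three sums in $Z$ have second moments at most $132000\,d\ell^3$, $66000\,d\ell^3$ and $14d\ell(32\ell)^2$. The fourth sum is at most $7d\ell\cdot32\ell\cdot2^{-\ell/2}\le\ell^2/4\le2\sqrt{d\ell^3}$ in absolute value. Thus $(\E Z^2)^{1/2}\le1000\sqrt{d\ell^3}$, and
\begin{equation}\label{noise}
\Prob(|Z|>\tau)\le0.01.
\end{equation}
If $\bt=\bt^0$, all blocks are low and $T=Z$. On $\mathcal G$, the first condition in (\ref{test}) fails. The probability of rejection is therefore at most $0.011$.

\medskip
\noindent\textit{Step 4: a lower bound for $T$.}
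Let $\mathcal B$ be the event that, for some floret, the block $r^\dagger$ is completely observed in both halves. On $\mathcal G\cap\mathcal B$ this block belongs to $\mathcal W$, and $|Y''_{r^\dagger}|\ge\frac34u_{r^\dagger}-4\ell>4\ell$. So the test rejects.

On $\mathcal G\setminus\mathcal B$, every block with $r>r^\dagger$ is unobserved in one of the halves and contributes nothing to $T$. Every central block has $|Y'|\le\frac54\cdot22\ell+4\ell\le32\ell$, and it belongs to $\mathcal W$ unless $Y'=0$. Hence
$$T=\sum\nolimits_{\rm cen}Y'Y''+\sum\nolimits_{\rm low}[Y']Y''=\sum\nolimits_{\rm cen}D'D''+Z.$$

Put $x_f=1\wedge\{v_f(n_f'\wedge n_f'')\}$. If $x_f>0$, let $r$ be the largest index not exceeding $r^*$ whose block is completely observed in both halves. Either $r=r^*$ or $n_f'\wedge n_f''<2^{r+2}$, and in both cases $z_r\ge x_f/6$. By (\ref{uz}), $D_r'D_r''=u_r^2\ge x_f^2/72$. If this block is not central, then it is low and $u_r^2\le2^{-\ell}\le1/d$. Therefore
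\begin{equation}\label{Tlower}
T\ge\frac1{72}\sum_fx_f^2-1+Z\qquad\text{on }\mathcal G\setminus\mathcal B.
\end{equation}

\medskip
\noindent\textit{Step 5: the power.}
Let $H(\bt,\bt^0)\ge\varepsilon$. For a floret with $\delta\ne0$,
$$h(\theta,\theta^0)=\frac{\delta^2}2\Big\{\frac1{(\sqrt\theta+\sqrt{\theta^0})^2}+\frac1{(\sqrt{1-\theta}+\sqrt{1-\theta^0})^2}\Big\}\le2v,$$
because both denominators are at least $\max(\sigma^2,|\delta|)$. By Lemma \ref{lemPsi}(i) and (\ref{PsiUpper}), $\E_\bt[1\wedge\langle\bv,\bmm\rangle]\ge\varepsilon^2/24$.

For one subject put $g_f=v_fm_f/\max(1,\langle\bv,\bmm\rangle)$, so that $\sum_fg_f=1\wedge\langle\bv,\bmm\rangle$. Let $S_f'$ and $S_f''$ be the sums of $g_f$ over the two halves. Then $S_f'\le v_fn_f'$, and likewise for $S_f''$. Both have mean $s_f=(N/2)\E g_f$ and variance at most $s_f$. Furthermore,
$$s=\sum_fs_f\ge N\varepsilon^2/48\ge A\,d^{3/4}\ell^{5/4},$$
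where $A$ can be made as large as desired by the choice of $C$.

Suppose first that $s_f\ge4000\ell^2$ for some $f$. By Chebyshev's inequality, $S_f'\wedge S_f''\ge2000\ell^2$ with probability at least $0.99$. By (\ref{zbounds}), $n_f'\wedge n_f''\ge2^{r^\dagger+1}$ on that event, so $\mathcal B$ occurs. The power is then at least $0.98$.

Suppose now that $s_f<4000\ell^2$ for all $f$. Put $X_f'=1\wedge S_f'$, $X_f''=1\wedge S_f''$, and
$$G=\sum_f(X_f'\wedge X_f'')^2\le\sum_fx_f^2.$$
The variable $1-X_f'$ is at most the product of $1-g_f$ over the first half. Hence $\E X_f'\ge1-e^{-s_f}\ge(1\wedge s_f)/2$. The halves are independent and identically distributed, so
$$\E(X_f'\wedge X_f'')^2=\int_0^12x\,\Prob(X_f'>x)^2\,dx.$$
Apply the Cauchy--Schwarz inequality to the integral of $\Prob(X_f'>x)$ over $[2^{-\ell},1]$. This gives
$$\E X_f'\le2^{-\ell}+\Big\{\frac\ell2\,\E(X_f'\wedge X_f'')^2\Big\}^{1/2}.$$
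After squaring and summing over $f$,
\begin{equation}\label{EG}
\ell\,\E G\ge\frac14\sum_f(1\wedge s_f)^2-1\ge\frac14\min\Big(\frac{s^2}{4d},\frac s{8000\ell^2}\Big)-1.
\end{equation}
The two terms of the minimum correspond to whether the florets with $s_f\le1$ or those with $s_f>1$ carry at least half of $s$.

Removing one subject changes $G$ by at most $2\sum_fg_f$, and $\sum_fg_f\le1$. The Efron--Stein inequality \citep[Theorem 3.1]{BLM} bounds the variance by the sum of the mean squares of these changes, so $\mathrm{Var}\,G\le4N\,\E\sum_fg_f=8s$.

Every fixed power of $\ell$ is at most a constant multiple of $d^{1/4}$. Thus (\ref{EG}) and $s\ge Ad^{3/4}\ell^{5/4}$ imply that $\E G/\tau$ and $\E G/\sqrt s$ exceed any prescribed constants once $A$ is a large enough absolute constant. By Chebyshev's inequality, one then has $G\ge72(2\tau+2)$ with probability at least $0.99$. On the intersection of this event with $\mathcal G$ and $\{|Z|\le\tau\}$, either $\mathcal B$ occurs or (\ref{Tlower}) gives $T>\tau$. In both cases the test rejects. By (\ref{noise}), the power is at least $0.97$.
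\end{proof}

\end{document}
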